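# Exact Conditions for the Connectedness of Admissible Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the admissible points of a closed convex set $X\subseteq\mathbb R^n$ when preferences are given by an arbitrary convex cone $P$. Bitran and Magnanti found a condition on $P$ and on the recession cone $R$ of $X$ that makes the admissible set connected. We determine all pairs $(P,R)$ for which the admissible set of every closed convex set with recession cone $R$, if nonempty, is

(i) connected,

(ii) arcwise connected, or

(iii) acyclic in Čech cohomology.

The criteria apply after an explicit reduction of dimension, and apart from degenerate pairs whose admissible sets are all convex. Property (i) holds exactly when a strict support of $P$ lies in the relative interior of the polar of $R$. Property (ii) holds exactly when $R$ contains the lineality space of $\operatorname{cl}(P-R)$. Property (iii) holds exactly when (i) holds together with a recursive condition on facets. That condition is automatic for $n\le3$, but not for $n=4$.

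## 1. INTRODUCTION

A decision maker who explores nondominated alternatives by small adjustments needs to know whether these alternatives form a single piece. Suppose that the available alternatives are a closed convex set $X$ with recession cone $R$, and that a convex cone $P$, possibly not closed, lists the directions of improvement. Bitran and Magnanti [1, Theorem 3.4] proved that the admissible set $A(X)$ is connected if

$$P_s^+\cap\operatorname{int}R^*\neq\emptyset, \tag{1.1}$$

where $P_s^+$ is the set of strict supports of $P$ and $R^*$ is the polar of $R$. What is the weakest hypothesis on $P$ and $R$ that gives this conclusion? When can admissible points be joined by admissible arcs? When is the admissible set free of holes?

This paper answers each question by a condition that is necessary and sufficient for the property to hold for all closed convex sets with recession cone $R$. Section 2 removes from the pair $(P,R)$ any criteria that have lexicographic priority over all others. For a pair that has been reduced in this way and is not degenerate, Theorem 5.1 shows that the nonempty admissible sets are

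(i) all connected if and only if $P_s^+\cap\operatorname{ri}R^*\ne\emptyset$;

(ii) all arcwise connected if and only if the lineality space of $\operatorname{cl}(P-R)$ lies in $R$;

(iii) all acyclic if and only if the condition in (i) holds and the cone $\{0\}\cup((P\setminus\{0\})-R)$ is regular in the sense of Definition 2.2.

Section 3 proves sufficiency. Section 4 constructs a counterexample for every pair that violates a condition. Section 5 assembles the theorem and gives examples, and Section 6 discusses its scope.

The study of admissible sets of convex sets goes back to Arrow, Barankin and Blackwell [2]. Peleg [3] proved contractibility when $P$ is the nonnegative orthant. Naccache [4] and Warburton [5] obtained connectedness theorems under compactness assumptions. Luc [6], [7] extended Peleg's theorem to more general cones and, under further assumptions, proved that weakly efficient sets are arcwise connected. Makarov and Rachkovski [8] and Ginchev [9] studied arcs for closed pointed cones in topological vector spaces. For unbounded problems, Hieu, Köbis, Köbis and Schmölling [10] investigated the components of weak Pareto solution sets. Hieu [11] recently proved that these sets are connected when the data are convex polynomials.

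These works give sufficient conditions, chiefly for closed cones or their interiors. We know of no earlier characterization of the pairs $(P,R)$ for any of the three properties. Our induction on exposed faces comes from [1], and for arcs we use [8] to handle closed cones. Other borrowed ideas are identified where they occur.

## 2. PRELIMINARIES

All cones contain the origin. A convex cone is *pointed* if it contains no line. For a convex cone $P$ and a set $X$ in $\mathbb R^n$, put

$$A(X,P)=\{x\in X:\ X\cap(x+P)=\{x\}\},$$

abbreviated $A(X)$. If $X$ lies in a translate of a subspace $H$, then $A(X,P)=A(X,P\cap H)$.

As in [1], $P^+$ consists of the vectors $p$ with $p\cdot v\geq0$ for all $v\in P$, and $P^*=-P^+$. The set $P_s^+$ of *strict supports* consists of those $p$ with $p\cdot v>0$ for all nonzero $v\in P$. If it is nonempty, $P$ is *strictly supported*. We write $X[p]$ for the set of maximizers of $p\cdot x$ over $X$. The union $A^s(X)$ of the sets $X[p]$, $p\in P_s^+$, is contained in $A(X)$.

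The empty set counts as convex and as arcwise connected. A set is *acyclic* if it has the integral Čech cohomology of a point. The properties of cohomology that we need are listed in Appendix A.

For a closed convex cone $R$, let $\mathcal X(R)$ be the family of nonempty closed convex sets with recession cone $R$. If $P\cap R\ne\{0\}$, none of these sets has an admissible point. We therefore assume throughout that $P\cap R=\{0\}$, and we put

$$K=P\setminus\{0\},\qquad D=\operatorname{cl}(P-R),\qquad G=D^+=P^+\cap R^*,$$
$$M=D\cap(-D)=G^\perp,\qquad N=R\cap(-R),\qquad Q=\{0\}\cup(K-R).$$

Note that $N\subseteq M$.

**Remark 2.1.** Separation theorems and the calculus of relative interiors and recession cones are taken from Rockafellar [12]. In particular, $\operatorname{ri}D=\operatorname{ri}P-\operatorname{ri}R$. Also, if $C$ is a closed convex cone with lineality space $L$, then

$$\operatorname{ri}C^+=\{q:\ q\cdot v=0\text{ on }L,\ \ q\cdot v>0\text{ on }C\setminus L\}. \tag{2.1}$$

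Our replacement for (1.1) is

$$P_s^+\cap\operatorname{ri}R^*\ne\emptyset. \tag{2.2}$$

**Proposition 2.1.** *Condition (2.2) holds if and only if $P\cap M=\{0\}$ and $R\cap M=N$. In particular, it holds if $M\subseteq R$.*

*Proof:* A vector $q$ in the intersection (2.2) lies in $G$, so $M\subseteq q^\perp$. Moreover $P\cap q^\perp=\{0\}$, and $R\cap q^\perp=N$ by (2.1). This gives both equalities. Conversely, if they hold, (2.1) shows that any $q\in\operatorname{ri}G$ is positive on $K$, negative on $R\setminus N$, and zero on $N$. Finally, $M\subseteq R$ implies $M=N$ and $P\cap M\subseteq P\cap R=\{0\}$. ■

**Lemma 2.1.** *Let $X$ be convex and let $P$ be any convex cone.*

*(a) If $p\in P^+$ and $X'=\{x\in X:p\cdot x\ge c\}$, then $A(X')=A(X)\cap X'$. In particular, $A(X[p])=A(X)\cap X[p]$.*

*(b) If $x\in A(X)$ and $A(X)\ne X$, then $x\in X[p]$ for some nonzero $p\in P^+$.*

*Proof:* For (a), a point of $X$ preferred to a point of $X'$ belongs to $X'$.

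For (b), separation gives $p$ if $\operatorname{ri}(X-x)$ and $\operatorname{ri}P$ are disjoint. Otherwise they meet at the origin, the only point of $(X-x)\cap P$. Then $x\in\operatorname{ri}X$, so $P\cap\operatorname{span}(X-x)=\{0\}$ and $A(X)=X$. ■

The following procedure resembles the facial reduction of Borwein and Wolkowicz [13].

**Definition 2.1.** If $G$ is a half-line $\mathbb R_+p$, replace $\mathbb R^n$, $P$ and $R$ by $p^\perp$, $P\cap p^\perp$ and $R\cap p^\perp$. Repeat this step as long as possible, always taking polars in the current space. The resulting pair $(\bar P,\bar R)$, in a subspace $H$, is the *reduction* of $(P,R)$. A pair is *reduced* if its cone $G$ is not a half-line.

**Lemma 2.2.** *(a) For $X\in\mathcal X(R)$, the set $A(X,P)$ is convex or is a translate of $A(\bar X,\bar P)$ for some $\bar X\in\mathcal X(\bar R)$ contained in $H$.*

*(b) If $X_0\subseteq H$ is convex and $A(X_0+\bar R,\bar P)$ is not convex, then $A(X_0+R,P)=A(X_0+\bar R,\bar P)$.*

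*Proof:* It suffices to treat one step, with $G=\mathbb R_+p$. If $X$ is convex and $X+R=X$, a linear function attaining its maximum on $X$ belongs to $R^*$. By Lemma 2.1, either $A(X)=X$ or $A(X)=A(X[p])$.

In (a), $X[p]$ is empty or has recession cone $R\cap p^\perp$. In (b), $X=X_0+R$ has $X[p]=X_0+(R\cap p^\perp)$, and nonconvexity of $A(X[p])$ excludes $A(X)=X$. ■

Acyclicity will depend on which boundary directions a cone contains.

**Definition 2.2.** Let $T$ be a strictly supported convex cone in a subspace $H$, and let $C=\operatorname{cl}T$. A *facet* is a nonempty face $\Phi\ne C$ of $C$ with $\dim\Phi=\dim H-1$. Thus there are no facets unless $C$ spans $H$. By recursion on $\dim H$, we call $T$ *regular in $H$* if

(a) whenever $k\in T\setminus\{0\}$, $c\in C$ and $k+c\notin T$, the vector $k+c$ lies in the relative interior of a facet; and

(b) for every facet $\Phi$, the cone $T\cap\operatorname{span}\Phi$ is regular in $\operatorname{span}\Phi$.

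**Proposition 2.2.** *A strictly supported convex cone $T\subseteq H$ is regular in $H$ if $(T\setminus\{0\})+\operatorname{cl}T\subseteq T$, or if $\dim H\le3$.*

*Proof:* Both hypotheses pass to intersections with subspaces, so only (a) must be checked. The first hypothesis makes (a) vacuous.

Let $\dim H\le3$ and $k+c\notin T$. The face of $C$ having $k+c$ in its relative interior is proper and contains $k$ and $c$. If it is not a facet, it has dimension one. Since $-k\notin C$, it is then $\mathbb R_+k$, which gives the contradiction $k+c\in T$. ■

Cones satisfying the first hypothesis are called *correct* by Luc [7].

## 3. SUFFICIENT CONDITIONS

We first treat compact sets, for an arbitrary strictly supported convex cone $T$.

### 3.1 Connectedness

For a nonempty compact convex set $X$, the map $p\mapsto X[p]$ is upper semicontinuous with nonempty connected values. It therefore carries connected sets to connected sets [4], [5]. In particular, $A^s(X)$ is connected.

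We also use the following case of the theorem of Makarov and Rachkovski [8]: *if $X\subseteq\mathbb R^n$ is compact and convex and $C$ is a closed pointed convex cone, then $A(X,C)$ is arcwise connected.*

**Theorem 3.1.** *Let $X$ be nonempty, compact and convex, and let $T$ be a strictly supported convex cone.*

*(i) Any two points of $A(X,T)$ lie in a compact connected subset of $A(X,T)$.*

*(ii) If $C=\operatorname{cl}T$ is pointed, then $A(X,T)$ is arcwise connected.*

*Proof:* We use induction on $\dim X$. After a translation, we may intersect $T$ with the span of $X$ and assume that $X$ has full dimension. We may also assume $A(X)\ne X$. By Lemma 2.1, each $x\in A(X)$ lies in a set $F=X[p]$ of lower dimension, with $p\in T^+$ and $A(F)=A(X)\cap F$.

(i) Fix $q\in T_s^+$ and put $p_t=(1-t)p+tq$. The set $\Gamma=\bigcup_{0<t\le1}X[p_t]$ is connected and consists of admissible points. If $x_t\in X[p_t]$ and $z\in F$, then $p_t\cdot x_t\ge p_t\cdot z$ and $p\cdot x_t\le p\cdot z$, so $q\cdot x_t\ge q\cdot z$. Every cluster point of the $x_t$ as $t\to0$ therefore lies in $F[q]$.

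Hence $\Gamma\cup F[q]$ is a compact connected subset of $A(X)$ containing $X[q]$. By induction, a compact connected subset of $A(F)$ joins $x$ to $F[q]$. Since $X[q]$ does not depend on $x$, (i) follows.

(ii) Take $q\in C_s^+$. By induction, an arc in $A(F,T)$ joins $x$ to $F[q]$. Since $p\in C^+$,

$$F[q]\subseteq A(F,C)\subseteq A(X,C)\subseteq A(X,T),$$

and $A(X,C)$ is arcwise connected. ■

### 3.2 Acyclicity

The next lemma exchanges points for linear functions, in the manner of Dowker's theorem on relations [14].

**Lemma 3.1.** *Let $T$ be a strictly supported convex cone with closure $C$, and let $Y$ be nonempty, compact and convex. If $B\subseteq Y\setminus A(Y,T)$ is compact and convex, then $O=Y\setminus(B-C)$ is contractible.*

*Proof:* Assume $B\neq\emptyset$, since otherwise $O=Y$. Let $h(p)=\max_{b\in B}p\cdot b$. Call $p\in C^+$ and $y\in Y$ *related* if $p\cdot y>h(p)$. This relation is open in $C^+\times Y$, and its sections in both variables are convex. By separation, the points $y$ related to some $p$ form the set $O$.

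Let $\Omega$ be the set of vectors $p$ related to some $y$. If $p\in T_s^+$, then $Y[p]$ misses $B$, so $p\in\Omega$. Thus $T_s^+\subseteq\Omega\subseteq T^+$, and $\Omega$ is star-shaped about any strict support.

Partitions of unity give continuous maps $\alpha:O\to\Omega$ and $\beta:\Omega\to O$ such that $\alpha(y)$ is related to $y$ and $p$ is related to $\beta(p)$. Every point of the segment from $y$ to $\beta\alpha(y)$ is related to $\alpha(y)$, and so lies in $O$. The identity of $O$ is therefore homotopic to a map that factors through the contractible set $\Omega$. ■

**Lemma 3.2.** *Let $T$ be a strictly supported convex cone in $\mathbb R^n$ with closure $C$. Let $X$ be convex, with $A=A(X,T)\ne X$. For each facet $\Phi$, let $p_\Phi\in C^+$ be its unit normal, and put*

$$U_\Phi=\{x\in A:\ (x+\operatorname{ri}\Phi)\cap X\ne\emptyset\}.$$

*Then $U_\Phi$ is open in $A$, is contained in $X[p_\Phi]$, and misses $X[p_\Psi]$ for every other facet $\Psi$.*

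*Proof:* Let $x\in U_\Phi$ and $z=x+v\in X$, with $v\in\operatorname{ri}\Phi$. A nonzero $p\in C^+$ that is maximized at $x$ vanishes at $v$, and hence on $\Phi$. Since $C$ has full dimension, $p$ is a positive multiple of $p_\Phi$. Such a $p$ exists by Lemma 2.1. This proves the last two assertions and shows that $z\in X[p_\Phi]$.

Now let $x^j\in A$ converge to $x$. Then $z-x^j\to v$ and $p_\Phi\cdot(z-x^j)\ge0$. Near $v$, the cone $C$ coincides with the half-space $\{y:p_\Phi\cdot y\ge0\}$. For large $j$, therefore, $z-x^j$ belongs to $\operatorname{int}C$ or to $\operatorname{ri}\Phi$. The first alternative contradicts admissibility, since $\operatorname{int}C\subseteq T\setminus\{0\}$. Thus $x^j\in U_\Phi$. ■

**Theorem 3.2.** *Let $T$ be a strictly supported convex cone that is regular in $\mathbb R^n$. Then $A(X,T)$ is acyclic for every nonempty compact convex set $X$.*

*Proof:* We use induction on $n$. Write $A=A(X,T)$ and $C=\operatorname{cl}T$, and assume $A\ne X$. The set $A$ is nonempty and, by Theorem 3.1, connected. Let $\xi\in\check H^i(A)$ with $i\ge1$. We must show that $\xi=0$.

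*Step 1: $\xi$ vanishes on an open subset $V$ of $A$.* By (A1), $\xi$ extends to an open neighborhood of $A$ in $X$. The complement of that neighborhood is a compact subset of

$$X\setminus A=X\cap\big(X-(T\setminus\{0\})\big),$$

which is convex. The convex hull $B$ of the complement is therefore compact and misses $A$, and $\xi$ extends to $X\setminus B$. If $B$ is empty, then $\xi=0$. Otherwise, Lemma 3.1 shows that the extension vanishes on $X\setminus(B-C)$. Hence $\xi$ vanishes on

$$V=A\setminus(B-C).$$

It now suffices to prove that $\check H^*(A,V)=0$.

*Step 2: reduction to facets.* Let $x\in A\setminus V$, say $x=b-c$ with $b\in B$ and $c\in C$. As $b$ is not admissible, $x+c+k\in X$ for some nonzero $k\in T$. A strict support is positive on $c+k$, so $c+k\ne0$. Admissibility of $x$ then gives $c+k\notin T$. By regularity, $x\in U_\Phi$ for some facet $\Phi$.

By Lemma 3.2, $A$ is covered by $V$ and the pairwise disjoint open sets $U_\Phi$. Likewise, $A_\Phi=A\cap X[p_\Phi]$ is covered by its open subsets $A_\Phi\cap V$ and $U_\Phi$. Excision and additivity (A2) give

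$$\check H^*(A,V)\cong\prod_\Phi\check H^*(U_\Phi,U_\Phi\cap V)\cong\prod_\Phi\check H^*(A_\Phi,A_\Phi\cap V). \tag{3.1}$$

If there are no facets, then $V=A$ and the proof is complete.

*Step 3: each factor vanishes.* Fix $\Phi$ and put $F=X[p_\Phi]$. This set lies in a translate of $\operatorname{span}\Phi$. By induction and part (b) of Definition 2.2, $A(F',T)$ is acyclic for every nonempty compact convex $F'\subseteq F$. In particular, $A_\Phi=A(F,T)$ is acyclic.

The complement of $B-C$ is a union of open half-spaces $\{x:p\cdot x>\gamma\}$ with $p\in C^+$. Let $E$ be an intersection of finitely many of them, and suppose $F\cap E\ne\emptyset$. Form $E_m$ by replacing each inequality $p\cdot x>\gamma$ by $p\cdot x\ge\gamma+1/m$. By Lemma 2.1(a),

$$A_\Phi\cap E_m=A(F\cap E_m,T),$$

and this set is acyclic for large $m$. By (A4), $A_\Phi\cap E$ is acyclic.

The half-spaces thus induce open covers of $A_\Phi\cap V$ and of $F\setminus(B-C)$ that have the same nerve. In both covers, every nonempty finite intersection is acyclic. By (A3), the two sets have the same cohomology.

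If $b-c\in F$ with $b\in B$ and $c\in C$, then $b\in F$. Consequently

$$F\setminus(B-C)=F\setminus((B\cap F)-C),$$

which is contractible by Lemma 3.1. So $A_\Phi\cap V$ is acyclic, as is $A_\Phi$, and every factor in (3.1) is zero. ■

### 3.3 Unbounded Sets

**Theorem 3.3.** *Suppose that $(P,R)$ satisfies (2.2), and let $X\in\mathcal X(R)$. Then $Q$ is a strictly supported convex cone, $A(X)$ is nonempty, and*

*(i) any two points of $A(X)$ lie in a compact connected subset of $A(X)$;*

*(ii) if $M\subseteq R$, then $A(X)$ is arcwise connected;*

*(iii) if $Q$ is regular in $\mathbb R^n$, then $A(X)$ is acyclic.*

*Proof:* Take $q\in P_s^+\cap\operatorname{ri}R^*$. The set $K$ is convex and $q$ is positive on $K-R$, which proves the assertion about $Q$. Since $X+R=X$, we have $A(X,P)=A(X,Q)$. Both $X$ and $K-R$ are invariant under translation by $N$. With $X'=X\cap N^\perp$, it follows that

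$$A(X,P)=N+A(X',Q),$$

and this set is homeomorphic to $N\times A(X',Q)$.

By (2.1), $q$ is negative on every nonzero recession direction of $X'$. The sets $X_m=\{x\in X':q\cdot x\ge-m\}$ are therefore compact, and they are nonempty for large $m$. Lemma 2.1(a) gives $A(X_m,Q)=A(X',Q)\cap X_m$.

Part (i) now follows from Theorem 3.1(i), and part (iii) from Theorem 3.2 and (A4). In (ii) we have $M=N$. The closure of $Q\cap N^\perp$ then lies in the pointed cone $D\cap M^\perp$, so Theorem 3.1(ii) applies to $A(X_m,Q)=A(X_m,Q\cap N^\perp)$. ■

## 4. NECESSARY CONDITIONS

Call $X$ a *test set* if $X=X_0+R$, where $X_0$ is nonempty, closed and convex, and is either compact or has recession cone $\mathbb R_+r$ for some $r\in R\setminus N$. By [12, Corollary 9.1.2], every test set belongs to $\mathcal X(R)$.

### 4.1 Connectedness

Several of the constructions below adapt particular examples to an arbitrary pair of cones. Cases 0, 2 and 3 are modeled on Examples 3.6, 3.3 and 3.7 of [1], respectively. Case 4 uses the topologist's sine curve.

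**Theorem 4.1.** *Let $(P,R)$ be reduced, with $P\ne\{0\}$ and $G\ne\{0\}$.*

*(i) If (2.2) fails, then $A(X)$ is disconnected for some test set $X$.*

*(ii) If (2.2) holds and $M\not\subseteq R$, then $A(X)$ is not arcwise connected for some test set $X$.*

*Proof:* In each case we specify $X_0$ and put $X=X_0+R$.

*Case 0: $D$ is a subspace.* Then $0\in\operatorname{ri}P-\operatorname{ri}R$. Since $P\cap R=\{0\}$, this forces $0\in\operatorname{ri}P$. Thus $P$ is a subspace and (2.2) fails.

Take $k\in K$ and a unit vector $e\in G=D^\perp$, and let $X_0=\operatorname{conv}\{\pm e,\pm k\}$. A point $x\in X$ with $|e\cdot x|<1$ can be moved within $X$ along $k$ or $-k$, so it is not admissible. The points $\pm e$ are admissible, since $X[\pm e]=\pm e+R$. Hence $A(X)$ is disconnected.

*Coordinates for the remaining cases.* Suppose that $D$ is not a subspace. Then $G$ is neither a subspace nor a half-line, so $\dim G\ge2$. Choose $e\in M^\perp\cap\operatorname{ri}D$ and $q\in\operatorname{ri}G$. Since $e\notin M$, we may scale so that $q\cdot e=1$. Put $W=M^\perp\cap q^\perp$, a nonzero subspace. Every vector has a unique expression

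$$x=\tau(x)e+w(x)+m,\qquad \tau(x)=q\cdot x,\quad w(x)\in W,\quad m\in M.$$

For $a\in W$, the linear function $\ell_a(x)=\tau(x)+2a\cdot w(x)$ belongs to $M^\perp=\operatorname{span}G$, and $\ell_0=q$. Fix $\delta>0$ such that $\ell_a\in\operatorname{ri}G$ whenever $|a|\le\delta$. Put $\beta=\delta/2$ and

$$s(a)=a-|a|^2e,\qquad Z=\{\tau e+w:\ w\in W,\ -\delta^2\le\tau\le-|w|^2\}.$$

For $|a|\le\delta$, we have $\ell_a\le|a|^2$ on the compact convex set $Z$, with equality only at $s(a)$. Also $\ell_a\le0$ on $R$, with equality only on $R\cap M$.

We shall always take $X_0\subseteq Z+M$. A point $x\in X$ with $w(x)=a$ and $|a|\le\delta$ then satisfies $\tau(x)\le-|a|^2$. Equality holds precisely on

$$F_a=\big(X_0\cap(s(a)+M)\big)+(R\cap M),$$

and $F_a=X[\ell_a]$ whenever $F_a\ne\emptyset$. Furthermore,

$$w(y)=w(x),\quad\tau(y)>\tau(x)\quad\Longrightarrow\quad y-x\in\operatorname{ri}D=\operatorname{ri}P-\operatorname{ri}R. \tag{4.1}$$

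*Case 1: $P$ contains a line $\mathbb Rk$.* Then $k\in M$. Let $X_0$ be the convex hull of $Z$ and the points $s(a)+k$ with $|a|=\beta$. If $|a|\le\delta$ and $|a|\ne\beta$, then $F_a=s(a)+(R\cap M)$, so $s(a)$ is admissible.

If $|a|=\beta$, then $F_a=s(a)+[0,k]+(R\cap M)$. Together with (4.1), this shows that every $x\in X$ with $w(x)=a$ satisfies $s(a)-x=v-r$ for some $v\in P$ and $r\in R$. Both $x+v$ and $x+v+k$ belong to $X$, and one of $v$ and $v+k$ is nonzero. Thus $x$ is not admissible. On $A(X)$, the function $|w|$ takes values on both sides of $\beta$ and omits $\beta$, so $A(X)$ is disconnected.

In Cases 2–4, $P$ is pointed, so $0\notin\operatorname{ri}P$. By (4.1), a point of $X$ is then inadmissible if another point of $X$ has the same $w$ and a larger $\tau$. For each $|a|<\delta$, our sets $X_0$ will contain points with $w=a$ and with $\tau$ arbitrarily close to $-|a|^2$. Therefore

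$$\{x\in A(X):w(x)=a\}=A(F_a)\qquad(|a|<\delta). \tag{4.2}$$

*Case 2: $P$ is pointed and there is a vector $k\in K\cap M$.* Let $X_0=\operatorname{conv}(Z\cup\{k\})$. Then

$$F_0=[0,k]+(R\cap M),\qquad F_a=s(a)+(R\cap M)\quad(a\ne0).$$

The points $s(a)$ with $0<|a|<\delta$ are admissible. So is $k$. Indeed, an equation $k+k'=\lambda k+r$ with $k'\in K$, $\lambda\in[0,1]$ and $r\in R$ would put the nonzero vector $k'+(1-\lambda)k$ in $P\cap R$.

By (4.2), a limit of admissible points with $w\ne0$ and $w\to0$ is a point $r\in R\cap M$. It is not admissible, since $r+k\in X$. Thus $\{x\in A(X):w(x)=0\}$ is a nonempty proper subset of $A(X)$ that is both open and closed in it.

*Case 3: $K\cap M=\emptyset$ and there is a vector $r\in(R\cap M)\setminus N$.* The function

$$h(z)=-\tau(z)-2\beta|w(z)|+\beta^2$$

is concave, and on $Z$ it is at least $(|w(z)|-\beta)^2$. Its zeros in $Z$ are exactly the points $s(a)$ with $|a|=\beta$. The set

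$$X_0=\{z+tr:\ z\in Z,\ t\ge0,\ t\,h(z)\ge1\}$$

is closed and convex, with recession cone $\mathbb R_+r$. For $|a|<\delta$, the set $F_a$ is empty exactly when $|a|=\beta$. Since $K\cap M=\emptyset$, we have $A(F_a)=F_a$. By (4.2), $|w|$ again takes values on both sides of $\beta$ on $A(X)$ and omits $\beta$.

By Proposition 2.1, these cases prove (i).

*Case 4: (2.2) holds and $M\ne N$.* Choose a unit vector $m\in M\cap N^\perp$. Let $X_0$ be the convex hull of the compact set

$$[-m,m]\ \cup\ \{s(a)+\sin(1/|a|)\,m:\ a\in W,\ 0<|a|\le\delta\}.$$

For $a\ne0$ we have $F_a=s(a)+\sin(1/|a|)m+N$. By (4.2), there are admissible points with $w=0$ and with $w\ne0$, and

$$m\cdot x=\sin(1/|w(x)|)\qquad\text{for }x\in A(X),\ 0<|w(x)|<\delta.$$

On a path from a point with $w\ne0$ to a point with $w=0$, consider the first time at which $w=0$. As this time is approached, $|w|$ passes through all small positive values, so $m\cdot x$ has no limit. No such path lies in $A(X)$. ■

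### 4.2 Acyclicity

Strictly admissible points can converge to the dominated end of a segment, as Arrow, Barankin and Blackwell [2] observed. We use this phenomenon to enclose a hole.

**Theorem 4.2.** *Suppose that $(P,R)$ satisfies (2.2) and that $Q$ is not regular in $\mathbb R^n$. Then there is a compact convex set $X_0$ such that $\check H^1(A(X_0+R,P))\ne0$.*

*Proof:* Following the recursion in Definition 2.2, we reach a subspace $H'$ in which $T=Q\cap H'$ violates condition (a). Steps 1 and 2 take place in $H'$ and refer to admissibility for $T$. Put $C=\operatorname{cl}T$ and fix $q\in T_s^+$.

*Step 1: construction.* Choose a nonzero $k\in T$ and a vector $c\in C$ such that $b=k+c$ belongs neither to $T$ nor to the relative interior of a facet. Put

$$g=2k+3c,\qquad \Delta=\operatorname{conv}\{0,b,g\}.$$

Since $b\notin\operatorname{ri}C$, there are $p_0\in C^+$ and $e\in\operatorname{ri}C$ with $p_0\cdot b=0$ and $p_0\cdot e=1$. The point $b$ is not interior to $C\cap p_0^\perp$ relative to the hyperplane $p_0^\perp$. Hence there is a unit vector $u\in p_0^\perp$ that is nonnegative on $C\cap p_0^\perp$ and has $u\cdot b=0$. Both $p_0$ and $u$ vanish at $k$ and at $c$.

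Now

$$u\in(C\cap p_0^\perp)^+=\operatorname{cl}(C^++\mathbb Rp_0)=\operatorname{cl}(T_s^++\mathbb Rp_0).$$

So $u$ is a limit of vectors $u_j=q_j-t_jp_0$ with $q_j\in T_s^+$. Adding positive multiples of $p_0$ to $q_j$, we may assume $0<t_j\to\infty$. With $\theta_j=1/t_j$, we obtain strict supports

$$p_j=p_0+\theta_ju_j\longrightarrow p_0.$$

The numbers $\varepsilon_j=\max_{x\in\Delta}u_j\cdot x\geq0$ tend to zero. Choose $\eta_j>0$ with $\eta_j\to0$ and $\varepsilon_j/\eta_j\to0$, and put

$$y_j=\eta_j\big(u-\tfrac12\theta_je\big).$$

After decreasing finitely many $\eta_j$, we have $q\cdot y_j<q\cdot g$ for all $j$. Since $y_j\to0$, the sets

$$Y=\operatorname{conv}\{0,g,y_1,y_2,\dots\},\qquad X_0=\operatorname{conv}\{0,b,g,y_1,y_2,\dots\}$$

are compact.

*Step 2: four properties of $A(X_0,T)$.*

(α) *A convex combination of the listed generators that gives positive weight to $b$ and to some $y_i$ is not admissible.*

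Suppose that such a point $x$ is admissible. Separate $X_0-x$ properly from $T\setminus\{0\}$. This gives $p\in C^+$ with $x\in X_0[p]$, where $p$ does not vanish on both sets. Then $b$ and $y_i$ also maximize $p$.

Since $g-b=k+2c$, we get $p\cdot k=p\cdot c=0$, so the maximum is zero. The relations $p\cdot y_i=0\ge p\cdot y_j$ now give

$$\theta_i\,p\cdot e=2p\cdot u\le\theta_j\,p\cdot e\qquad\text{for all }j.$$

As $p\cdot e\ge0$ and $\theta_j\to0$, it follows that $p\cdot e=p\cdot u=0$. Since $e\in\operatorname{ri}C$, the function $p$ vanishes on $C$. It also vanishes on $X_0$, which is a contradiction.

(β) *No point $tg$ with $0<t<1$ is admissible.*

Indeed $k=3b-g$, so $tg+\varepsilon k\in\Delta$ for small $\varepsilon>0$.

(γ) *A connected subset of $A(X_0,T)\cap\Delta$ contains $0$ and $g$.*

Since $p_0\cdot y_j<0$, we have $\Delta=X_0[p_0]$. Thus $A(X_0,T)\cap\Delta=A(\Delta,T)$, which is connected by Theorem 3.1. It contains $g$, because $g\in X_0[q]$.

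A nonzero point of $\Delta$ has the form $\lambda k+\mu c$ with $0<\lambda\le\mu$. If it belonged to $T$, adding $(\mu-\lambda)k$ would give $\mu b\in T$. Hence $0$ is admissible as well.

(δ) *A connected subset of $A(X_0,T)\cap Y$ contains $0$ and $g$.*

The connected set $A^s(X_0)$ contains $g$. It lies in $Y$, since $p\cdot b<p\cdot g$ for every strict support $p$. For large $j$,

$$p_j\cdot y_j=\theta_j\eta_j\big(\tfrac12+o(1)\big)>\theta_j\varepsilon_j=\max_{x\in\Delta}p_j\cdot x\ge0.$$

So $p_j$ is maximized over $X_0$ at some $y_{i(j)}$, with a positive value. For each fixed $i$, we have $p_j\cdot y_i\to p_0\cdot y_i<0$. Therefore $i(j)\to\infty$, and $0$ is a limit of points of $A^s(X_0)$. The set $A^s(X_0)\cup\{0\}$ is as required.

*Step 3: the cohomology class.* Return to $\mathbb R^n$, and let $A=A(X_0+R,P)$. By the definition of $Q$,

$$A\cap X_0=A(X_0,Q)=A(X_0,T).$$

Moreover, whenever $x_0+r\in A$ with $x_0\in X_0$ and $r\in R$, the point $x_0$ belongs to $A$. By (α), the relatively closed sets

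$$A_1=A\cap(Y+R),\qquad A_2=A\cap(\Delta+R)$$

cover $A$.

Let $x\in A_1\cap A_2$, and write $x=y+r=z+r'$ with $y\in Y$, $z\in\Delta$ and $r,r'\in R$. Averaging shows that $(y+z)/2\in A$. By (α), one of $y$ and $z$ lies in $[0,g]$. By (β), that point is $0$ or $g$. Thus $x\in R\cup(g+R)$. The point $x$ cannot lie in both $R$ and $g+R$, for it would then lie in $g/2+R$, contrary to (β).

There is consequently a locally constant integer function on $A_1\cap A_2$ with value $0$ at the origin and value $1$ at $g$. By (γ) and (δ), it is not the difference of locally constant functions on $A_1$ and $A_2$. The Mayer–Vietoris sequence (A2) gives $\check H^1(A)\ne0$. ■

## 5. THE CHARACTERIZATION

**Theorem 5.1.** *Let $P$ be a convex cone and $R$ a closed convex cone in $\mathbb R^n$, with $P\cap R=\{0\}$. Let $(\bar P,\bar R)$ be their reduction, in the subspace $H$. Form $\bar G$, $\bar M$ and $\bar Q$ from this pair within $H$.*

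*If $\bar P=\{0\}$ or $\bar G=\{0\}$, then $A(X)$ is convex for every $X\in\mathcal X(R)$. Otherwise the following statements hold.*

*(i) $A(X)$ is connected for every $X\in\mathcal X(R)$ if and only if*
$$\bar P_s^+\cap\operatorname{ri}\bar R^*\ne\emptyset.$$
*In that case, any two admissible points lie in a compact connected set of admissible points.*

*(ii) $A(X)$ is arcwise connected for every $X\in\mathcal X(R)$ if and only if $\bar M\subseteq\bar R$.*

*(iii) $A(X)$ is empty or acyclic for every $X\in\mathcal X(R)$ if and only if the condition in (i) holds and $\bar Q$ is regular in $H$.*

*Proof:* Let $\bar X\in\mathcal X(\bar R)$ lie in $H$. If $\bar P=\{0\}$, all its points are admissible. If $\bar G=\{0\}$, Lemma 2.1(b) shows that either all or none of them are. The first assertion follows from Lemma 2.2(a). Sufficiency in (i)–(iii) follows from the same lemma, Proposition 2.1 and Theorem 3.3.

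If one of the conditions fails, Theorems 4.1 and 4.2 provide a test set $X_0+\bar R$ in $H$ whose admissible set lacks the corresponding property. That admissible set is not convex. Since $\bar R=R\cap H$, the set $X_0+R$ is a test set for the original pair. By Lemma 2.2(b), it has the same admissible points. ■

For compact sets, $R=\{0\}$. The reduction then consists in passing to the boundary hyperplane for as long as the closure of the cone is a half-space.

**Corollary 5.1.** *Let $P$ be a convex cone other than $\{0\}$ and $\mathbb R^n$, and suppose that its closure is not a half-space. The admissible sets of the nonempty compact convex subsets of $\mathbb R^n$ are*

*(i) all connected if and only if $P$ is strictly supported;*

*(ii) all arcwise connected if and only if $\operatorname{cl}P$ is pointed;*

*(iii) all acyclic if and only if $P$ is strictly supported and regular in $\mathbb R^n$.*

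Proposition 2.2 and Theorem 3.3 also strengthen the conclusion of Bitran and Magnanti in low dimensions.

**Corollary 5.2.** *If $n\le3$ and (2.2) holds, in particular if (1.1) holds, then $A(X)$ is acyclic for every $X\in\mathcal X(R)$.*

**Example 5.1.** Let $P=\{0\}\cup\operatorname{int}\mathbb R^3_+$, which describes weak efficiency. Let $R$ be either the $x_3$-axis or its nonnegative half. In both cases (1.1) fails, $G=\mathbb R^2_+\times\{0\}$, and $M$ is the $x_3$-axis. For the full axis, every admissible set is arcwise connected and acyclic. For the half-axis, some admissible set is disconnected.

The next two examples show that neither of properties (ii) and (iii) implies the other.

**Example 5.2.** For $2\le k<n$, the cone associated with vector maximization in [1] is

$$P_k=\{0\}\cup\big((\mathbb R^k_+\setminus\{0\})\times\mathbb R^{n-k}\big).$$

It is strictly supported and correct, but its closure contains a line. The admissible sets of nonempty compact convex sets are therefore all acyclic, but they are not all arcwise connected.

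**Example 5.3.** Let $P=\operatorname{int}\mathbb R^4_+\cup\mathbb R_+e_1$, where $e_1,\dots,e_4$ are the coordinate vectors. Its closure is pointed, so every compact convex set has an arcwise connected admissible set. However, $e_1+e_2\notin P$, and this vector lies in a face of codimension two. Thus $P$ is not regular. By Theorem 4.2, some compact convex set has $\check H^1(A(X))\ne0$. Its admissible set is not contractible, although $P$ has the same closure and interior as the Pareto cone.

The position of the added ray matters. If $e_1$ is replaced by $k=(1,1,1,0)$, every vector in $k+\mathbb R^4_+$ lies in the interior of the orthant or in the relative interior of a facet. The new cone meets each facet in $\{0\}$ or in a ray. It is therefore regular, although it is not correct.

## 6. DISCUSSION

Theorem 5.1 shows that its three conditions cannot be weakened by any hypothesis involving only the preference cone and the recession cone. It does not decide connectedness for an individual set $X$ when the pair fails the test. Further information about $X$ can still give a positive answer, as the polynomial structure does in [11].

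We have not characterized the pairs whose admissible sets are all contractible. Conditions (ii) and (iii) are both necessary for this. For the cones covered by the theorems of Peleg [3] and Luc [6], contractibility is a stronger conclusion than ours. Example 5.3 shows that those theorems cannot be extended to all convex cones with pointed closure.

## APPENDIX A

All spaces in this paper are metrizable, so their Čech, Alexander–Spanier and constant-sheaf cohomologies agree. Besides homotopy invariance and the exact sequence of a pair, we use the following standard facts [15], [16].

**(A1)** If $S'\subseteq S$, every cohomology class of $S'$ is the restriction of a class on an open neighborhood of $S'$ in $S$.

**(A2)** If $S=U\cup V$ with $U$ and $V$ open, then $\check H^*(S,V)\cong\check H^*(U,U\cap V)$. The cohomology of a topological disjoint union of pairs is the product of their cohomologies. A cover by two closed sets has an exact Mayer–Vietoris sequence.

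**(A3)** If every nonempty finite intersection of members of an open cover is acyclic, the space has the cohomology of the nerve of the cover (Leray's theorem).

**(A4)** If $S=\bigcup_mS_m$, where each $S_m$ is acyclic and lies in the interior of $S_{m+1}$ relative to $S$, then $S$ is acyclic.

To obtain (A4), let $O_m$ be the interior of $S_m$ in $S$ and use Milnor's exact sequence for an increasing open cover:

$$0\to{\varprojlim}^1\check H^{i-1}(O_m)\to\check H^i(S)\to\varprojlim\check H^i(O_m)\to0.$$

Since $O_m\subseteq S_m\subseteq O_{m+1}$, the outer terms may be computed with $S_m$ in place of $O_m$. The resulting systems are constant and equal to the cohomology of a point.

## REFERENCES

1. Bitran, G.R. and Magnanti, T.L., "The Structure of Admissible Points with Respect to Cone Dominance", CORE Discussion Paper 7716, 1977; *Journal of Optimization Theory and Applications*, Vol. 29, pp. 573–614, 1979. Our numbering follows the discussion paper.
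2. Arrow, K.J., Barankin, E.W. and Blackwell, D., "Admissible Points of Convex Sets", *Contributions to the Theory of Games*, Vol. II, Princeton University Press, pp. 87–91, 1953.
3. Peleg, B., "Topological Properties of the Efficient Point Set", *Proceedings of the American Mathematical Society*, Vol. 35, pp. 531–536, 1972.
4. Naccache, P.H., "Connectedness of the Set of Nondominated Outcomes in Multicriteria Optimization", *Journal of Optimization Theory and Applications*, Vol. 25, pp. 459–467, 1978.
5. Warburton, A.R., "Quasiconcave Vector Maximization: Connectedness of the Sets of Pareto-Optimal and Weak Pareto-Optimal Alternatives", *Journal of Optimization Theory and Applications*, Vol. 40, pp. 537–557, 1983.
6. Luc, D.T., "Structure of the Efficient Point Set", *Proceedings of the American Mathematical Society*, Vol. 95, pp. 433–440, 1985.
7. Luc, D.T., *Theory of Vector Optimization*, Springer, Berlin, 1989.
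8. Makarov, E.K. and Rachkovski, N.N., "Efficient Sets of Convex Compacta Are Arcwise Connected", *Journal of Optimization Theory and Applications*, Vol. 110, pp. 159–172, 2001.
9. Ginchev, I., "Arcwise Connectedness of Efficient Sets", *Communications in Mathematical Analysis*, Vol. 10, No. 2, pp. 1–17, 2011.
10. Hieu, V.T., Köbis, E.A.S., Köbis, M.A. and Schmölling, P.H., "Unboundedness of the Images of Set-Valued Mappings Having Closed Graphs: Application to Vector Optimization", *Journal of Global Optimization*, Vol. 91, pp. 217–234, 2025.
11. Hieu, V.T., "A Connectedness Result for Convex Polynomial Multi-Objective Optimization without Boundedness", arXiv:2610.01029, 2026.
12. Rockafellar, R.T., *Convex Analysis*, Princeton University Press, 1970.
13. Borwein, J.M. and Wolkowicz, H., "Facial Reduction for a Cone-Convex Programming Problem", *Journal of the Australian Mathematical Society, Series A*, Vol. 30, pp. 369–380, 1981.
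14. Dowker, C.H., "Homology Groups of Relations", *Annals of Mathematics*, Vol. 56, pp. 84–95, 1952.
15. Spanier, E.H., *Algebraic Topology*, Chapter 6, McGraw-Hill, New York, 1966.
16. Bredon, G.E., *Sheaf Theory*, Second Edition, Springer, New York, 1997.
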